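# Local equilibrium equations and a converse to the first moment bound for Markov statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitening turns a solution of a constraint problem into a solution of a second problem, whose Bethe entropy is called the complexity. A negative complexity makes the original solution exponentially unlikely to exist. We prove a converse when whitening may be any local rule with random marks and a finite output alphabet. On a random factor graph with prescribed bounded degrees, consider the probability that some configuration approximately follows a given finite-state Markov law. Its exponent equals the infimum of the complexities of the whitenings of that law. No convexity, symmetry or large-degree assumption is needed. For an arbitrary local law on a finite alphabet, the exponent is the limit of the same quantity along its Markov approximations. Hence a constraint problem on such graphs is satisfiable up to $o(N)$ violations exactly when a max–min of complexities vanishes.

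## I. Introduction

The simplest way to show that a random combinatorial problem has no solution is to compute the expected number of solutions. This bound is rarely sharp, because solutions come in large families and it is better to count one representative of each. The cavity analysis of random $K$-SAT [1] can be read in this way. Whitening [2] replaces the unforced variables of a solution by a joker $*$, and the result satisfies a new set of constraints, the local equilibrium condition (LEC). Braunstein and Zecchina [3] showed that Survey Propagation (SP) is Belief Propagation (BP) for the LEC, and that the SP complexity is its Bethe entropy (see also [4]).

Counting these objects has since led to the $K$-SAT threshold, first for large $K$ [5,6] and recently for every $K\ge3$ [7]. In [6,7], however, unsatisfiability is proved by interpolation [8], which uses a convexity property of the clauses. Convexity also enters the Mézard–Parisi formula [9] and the computation of condensation thresholds in [10].

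For general models, counting gives necessary conditions. Local statistics that occur on a random regular graph have nonnegative Bethe entropy [11,12], and so does anything computed from them by a local rule. Backhausz, Bordenave and Szegedy [13] gave a sufficient condition of second moment type. Shriver [14] showed that Markov chains beyond the Kesten–Stigum bound do not occur. These criteria leave a gap.

The aim of this paper is to show that, for Markov statistics, the mechanism of [3] closes the gap once the three values $-1,*,1$ are replaced by an arbitrary finite alphabet. We prove the following on random factor graphs with prescribed bounded degrees.

* **(I)** *For a finite-state Markov law, either some whitening has negative complexity, or the law is approximately realized with high probability. The infimum of the complexities is the exact exponent of the probability of realizing it.*
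* **(II)** *For any local law on a finite alphabet, this exponent is the limit of the same infimum along the Markov approximations of the law. This gives an exact complexity criterion for satisfiability up to $o(N)$ violations.*

The argument for (I) runs as follows. If a law is unlikely to be realized, planting it leaves a trace on the graph, and a cavity computation expresses this trace through BP fixed points. Their messages are real vectors, so they cannot be counted directly. The main step is to find a nearby fixed point that is determined by the configuration and can be recovered *exactly* from finitely many bits per edge. These bits are the whitening. Statement (II) follows from a small rewiring that makes any local law nearly Markov without losing entropy.

Several tools are borrowed. The comparison of system sizes follows Aizenman, Sims and Starr [15], as applied to planted models in [10] and, with partial matchings, in [7]. Decorrelation by revealing variables goes back to [16]. Dependence of messages on the tree alone is the endogeny of [17]. Finite upgrades of a channel appear in [18], and the rewiring is modelled on Marton's coupling [19].

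## II. Factor graphs, Bethe entropy and whitening

Fix a finite set of node types with rational frequencies $\rho(t)>0$. A node of type $t$ has a nonempty ordered list of ports, each either *out* or *in*. The mean number of out-ports per node is $\gamma$, and so is the mean number of in-ports. Take $N\rho(t)$ nodes of each type and put $m=\gamma N$. An *instance* $G$ is a bijection between out-ports and in-ports, and its pairs are the edges. We write $Q$ for the uniform law on instances, and "w.h.p." for probability tending to one.

As on the dual graph of [3], constraints sit on nodes and variables between them. A *configuration* $x$ gives each edge a letter from a finite alphabet $A$. Edges are indexed by their out-ports, so $x$ makes sense on every instance. The *star* of a node is its type together with the letters on its ports. A constraint problem is a list of allowed stars, and the energy $E(x)$ counts the nodes with other stars.

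For $K$-SAT with bounded degrees, the nodes are the variables and clauses, and the letter on an edge is the truth value of a literal. Spin systems on random regular graphs are included by putting a node on each edge.

A *profile* $\nu$ is a law on stars with type marginal $\rho$, whose out-ports and in-ports have the same letter distribution $\bar\nu$. Its Bethe entropy is
$$S(\nu)=H(\nu)-H(\rho)-\gamma H(\bar\nu).\tag{1}$$
If $N\nu$ is integral, the expected number of configurations with profile $\nu$ is
$$\frac{\prod_t (N\rho(t))!}{\prod_s (N\nu(s))!}\;\frac{\prod_a (m\bar\nu(a))!}{m!}=e^{NS(\nu)+O(\log N)}.\tag{2}$$

The *local law* of $(G,x)$ is the law of the labelled tree obtained by unfolding $G$ from a uniform node. Weak limits of such laws are also called local laws, and they form a compact set. We metrize it by a weighted sum of total variation distances on balls. The weights are chosen so that changing $zN$ edges moves the local law by at most $z$.

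The *Markov law* of a profile $\nu$ is built by drawing the root star from $\nu$ and growing the tree. Behind a port with letter $a$, one attaches a star and one of its ports with letter $a$ and the opposite direction, with probability proportional to $\nu$. We write $\nu$ for this law too.

Choose integral profiles $\nu_N\to\nu$, by rounding and then changing $O(1)$ letters. The *planted law* is uniform on pairs $(G,x)$ with profile $\nu_N$. It is a configuration model, so its local law converges in probability to the Markov law.

The refinement $x^{[r]}$ labels each edge by its letter and the two labelled half-trees of depth $r$ at its ends. For a labelling $y$ of a random tree, $S(y)$ denotes the Bethe entropy of the law of the root star. We have
$$S(y^{[r]})\le S(y^{[r']})\qquad(r\ge r'\ge 0),\tag{3}$$
and the same holds when the components of $y$ are refined to different depths. Indeed, on any instance, compatibility at the stars forces the refined labels to be those computed from $y$, by induction on the depth. So refined configurations inject into coarser ones. Apply (2) to rational profiles with the same support and take a limit.

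For a local law $\mu$, let $\mu^{(r)}$ be the profile of $x^{[r]}$, or its Markov law. This is the $r$-th *Markov approximation* of $\mu$, and it agrees with $\mu$ up to depth $r$. Put $S_r=S(\mu^{(r)})$ and $S_\infty=\inf_r S_r$.

We use three standard facts.

* For fixed $R$ and $\delta>0$, the probability that more than $\delta N$ nodes have a cycle within distance $R$ is $e^{-\omega(N)}$. Such an instance has $cN$ disjoint short cycles, which has probability at most $C^N/(cN)!$.
* If $Q(B)\ge e^{-o(N)}$, then w.h.p. an instance can be moved into $B$ by changing $o(N)$ edges [20].
* For any law $P$ on instances and any event $B$,
$$\mathrm{KL}(P\|Q)\ge P(B)\log\frac1{Q(B)}-\log 2.\tag{4}$$

Let $Z_\delta(G)$ be the number of configurations whose local law is within $\delta$ of $\mu$. Define
$$\underline I(\mu)=\lim_{\delta\to0}\liminf_{N\to\infty}-\frac1N\log Q(Z_\delta\ge1),$$
and define $\overline I(\mu)$ in the same way with $\limsup$.

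### A. Whitening and complexity

Give the edges independent uniform marks $U_e\in[0,1]$, and let $U^b_e$ denote the first $b$ binary digits of $U_e$. A *whitening* is a measurable rule that computes a label $Y_e$, in a finite alphabet, from a bounded neighbourhood of $e$ in the labelled and marked tree. We require $Y_e$ to include $U_e^b$ for a specified $b\ge0$. The *complexity* of $Y$ under $\mu$ is
$$\Sigma(Y)=S(Y)-\gamma b\log2,\qquad \Sigma_*(\mu)=\inf_Y\Sigma(Y).\tag{5}$$

The stars that $Y$ can produce play the role of the LEC. The usual whitening, stopped after finitely many rounds, is an example with $b=0$. A constant rule shows that $\Sigma_*\le0$.

**Lemma 1.** *For every local law $\mu$, whitening $Y$ and $\eta>0$, there is $\delta>0$ such that $Q(Z_\delta\ge1)\le e^{N(\Sigma(Y)+\eta)}$ for large $N$. In particular $\underline I(\mu)\ge-\Sigma_*(\mu)$.*

*Proof.* Discard the instances with more than $\delta N$ nodes near short cycles. On any other instance with $Z_\delta\ge1$, apply the rule to a configuration counted by $Z_\delta$. By Chebyshev's inequality, with probability at least $1/2$ over the marks, the output profile is close to the profile of $Y$. The error tends to zero with $\delta$. Since the output records $U^b$, the instance has at least $2^{bm-1}$ labellings with such profiles. Now use (2) and Markov's inequality. ∎

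Our main result is that this bound is sharp for Markov laws.

**Theorem 1.** *For the Markov law of any profile $\nu$,*
$$\underline I(\nu)=\overline I(\nu)=-\Sigma_*(\nu).$$
*If $\Sigma_*(\nu)=0$, then for every $\eta>0$ and all small enough $\delta>0$, w.h.p. $|N^{-1}\log Z_\delta-S(\nu)|\le\eta$.*

**Theorem 2.** *For every local law $\mu$ on a finite alphabet,*
$$\underline I(\mu)=\overline I(\mu)=-\lim_{r\to\infty}\Sigma_*(\mu^{(r)})\in[0,\infty].$$

A *description* of a constraint problem is a profile on an alphabet $A\times A'$, with $A'$ any finite set, whose stars project to allowed stars.

**Corollary.** *For every constraint problem,*
$$\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\log Q\Big(\min_xE(x)\le\delta N\Big)=\sup_{\nu}\inf_Y\Sigma(Y),\tag{6}$$
*where $\nu$ runs over descriptions and $Y$ over whitenings of its Markov law. The inner limit may be read as either $\liminf$ or $\limsup$. If the right side is zero, then $\min E=o(N)$ w.h.p. Otherwise $\min E\ge cN$ w.h.p. for some $c>0$.*

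## III. BP fixed points as whitenings

Fix a profile $\nu$ and drop the letters with $\bar\nu(a)=0$. Seen from an edge $e$, the Markov tree consists of a letter $x_e\sim\bar\nu$ and two half-trees that are independent given $x_e$.

A *message* $M$ is a probability vector on $A$. A *channel* $\pi$ is a law on messages with mean $\bar\nu$, one for each direction of an edge. We suppress the direction in the notation. Letter and message have joint law $M(a)\pi(dM)$, so that $M$ is the posterior of the letter.

Write $\pi\preceq\pi'$ if $\int\phi\,d\pi\ge\int\phi\,d\pi'$ for all continuous concave $\phi$. By Blackwell's theorem [21], this holds exactly when the output of $\pi$ can be produced from that of $\pi'$ by a randomization that does not see the letter.

The BP message leaving a node of type $t$ through port $i$ is
$$M(a)\propto\sum_{s\text{ of type }t:\ s_i=a}\nu(s)\prod_{j\ne i}\frac{M_j(s_j)}{\bar\nu(s_j)}.\tag{7}$$
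Let $\mathcal B\pi$ be its law when the star and port are drawn as in the Markov tree, and the $M_j$ are independent outputs of $\pi$ given the star. Let $\mathcal R_\epsilon\pi$ be the channel that reveals the letter with probability $\epsilon$ and otherwise uses $\pi$. Put $\mathcal B_\epsilon=\mathcal B\mathcal R_\epsilon$. These maps are weakly continuous and preserve $\preceq$.

Let $H_v(\pi,\epsilon)$ be the entropy of a star given its type and independent outputs of $\mathcal R_\epsilon\pi$ on all its ports. Let $H_e(\pi,\epsilon)$ be $1-\epsilon$ times the entropy of a letter given independent outputs of $\pi$ from its two sides. Both decrease as $\pi$ or $\epsilon$ increases.

**Proposition 1.** *Let $0\le\epsilon<\epsilon'<1$. Suppose that $\pi^-=\mathcal B_\epsilon\pi^-$, $\pi^+=\mathcal B_{\epsilon'}\pi^+$ and $\pi^-\preceq\pi^+$. Then*
$$\Sigma_*(\nu)\le S(\nu)-H_v(\pi^+,\epsilon')+\gamma H_e(\pi^-,\epsilon).\tag{8}$$

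*Proof.* Define $\kappa>0$ by $1-\epsilon'=(1-\epsilon)(1-\kappa)$.

**Step 1: a fixed point that attracts from above.** Since $\mathcal B_\epsilon\pi^+\preceq\pi^+$, the channels $\mathcal B_\epsilon^t\pi^+$ decrease to a fixed point $\pi$ of $\mathcal B_\epsilon$, with $\pi^-\preceq\pi\preceq\pi^+$. If $\pi\preceq\pi'\preceq\mathcal R_\kappa\pi$, then
$$\pi\preceq\mathcal B_\epsilon\pi'\preceq\mathcal B_{\epsilon'}\pi\preceq\pi^+.$$
Iterating gives
$$\mathcal B_\epsilon^t\pi'\to\pi\qquad\text{whenever }\pi\preceq\pi'\preceq\mathcal R_\kappa\pi.\tag{9}$$

**Step 2: this interval contains a channel with finite support.** For an integer $q$, put $g(a)=\lfloor qM(a)\rfloor/q$ and $|g|=\sum_ag(a)$. Given $M\sim\pi$, output $g/|g|$ with probability $|g|$, and the point mass at $a$ with probability $M(a)-g(a)$. The output has conditional mean $M$. Its law $\tilde\pi$ therefore satisfies $\pi\preceq\tilde\pi$, and it has finite support.

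We claim that $\tilde\pi\preceq\mathcal R_\kappa\pi$ for large $q$. After subtracting an affine function, a concave test function $\phi$ vanishes on the point masses. Its homogeneous extension to the positive cone is nonnegative and superadditive, hence increasing in each coordinate. We must show that $\mathbb E\phi(g)\ge(1-\kappa)\mathbb E\phi(M)$.

Let $\theta$ be the minimum of $g(a)/M(a)$ over the support of $M$, so that $\phi(g)\ge\theta\phi(M)$. On the event $F_B$ that $M$ has support $B$,
$$\phi(1_B)\min_{a\in B}M(a)\le\phi(M)\le\phi(1_B).$$
As $q\to\infty$ we have $\theta\to1$. So we can choose $q$ such that
$$\mathbb E[1-\theta;F_B]\le\kappa\,\mathbb E\big[\min_{a\in B}M(a);F_B\big]\qquad\text{for every }B.$$
Then $\mathbb E(1-\theta)\phi(M)\le\kappa\,\mathbb E\phi(M)$ for all $\phi$ at once, which proves the claim.

**Step 3: the messages are determined by the configuration and the marks.** From each $U_e$ extract independent flags $\xi_e\sim\mathrm{Bernoulli}(\epsilon)$ and $\xi'_e\sim\mathrm{Bernoulli}(\kappa)$, and two uniform variables. We run BP with the letters revealed where $\xi=1$.

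On the half-tree behind $e$, put independent outputs of $\pi$ on the edges at depth $t$ and propagate them towards $e$. Since $\pi=\mathcal B_\epsilon\pi$, these laws are consistent in $t$. They define messages on the whole half-tree, including a message $M_e$.

Suppose that each message at depth $t$ is replaced by a new one. The new message is an independent randomization of the old message, the flag $\xi'$, and the letter if $\xi'=1$. Assume that the new messages are outputs of a channel $\pi'\succeq\pi$. Then $\pi'\preceq\mathcal R_\kappa\pi$ automatically. If $M'_t$ is the result of propagating them to $e$, we claim that
$$\mathbb E\|M'_t-M_e\|^2\to0.\tag{10}$$

To see this, let $M_t^+$ be the posterior of $x_e$ given the following data:

* the shape of the tree, the flags $\xi$ and the $\xi$-revealed letters, up to depth $t$;
* the messages, the flags $\xi'$, the $\xi'$-revealed letters and the randomizations, at depth $t$.

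Its law is $\mathcal B_\epsilon^t\mathcal R_\kappa\pi$. Both $M'_t$ and $M_e$ are posteriors given less information. Hence
$$\mathbb E\|M_t^+-M'_t\|^2=\mathbb E\|M^+_t\|^2-\mathbb E\|M'_t\|^2,$$
and likewise for $M_e$. By (9) all three laws converge to $\pi$, which proves (10).

Now apply (10) to the replacement that redraws a message, given its letter, whenever $\xi'=1$. Let $\mathcal F_t$ be generated by the labelled tree and the flags $\xi$ up to depth $t$. Given $\mathcal F_t$, the message $M_e$ is a function of independent inputs, and $M'_t$ is obtained by resampling each input with probability $\kappa$. In the orthogonal decomposition of this function, a term involving $k\ge1$ inputs decorrelates by the factor $1-(1-\kappa)^k\ge\kappa$. Therefore
$$2\kappa\,\mathbb E\big\|M_e-\mathbb E[M_e|\mathcal F_t]\big\|^2\le\mathbb E\|M'_t-M_e\|^2\to0.$$
So $M_e$ is a measurable function of the labelled half-tree and its flags $\xi$. This function defines messages on all directed edges of the full tree, and they satisfy the BP equations.

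**Step 4: finitely many bits recover the messages.** By Step 2 and Blackwell's theorem, each directed edge can produce an output $\tilde M$ of $\tilde\pi$. It uses its message, its $\xi'$-revealed letter and one of the uniform variables. Define the finite label
$$W_e=\big(\xi_e,\ \xi'_e,\ x_e\text{ if either flag is }1,\ \tilde M\text{ in both directions}\big).$$
Let $\mathcal Y$ be generated by the shape of the tree, all marks and all labels $W$. By (10) with $\pi'=\tilde\pi$, every message is $\mathcal Y$-measurable. Conversely, $W$ is computed from the messages, marks and revealed letters. Thus
$$\mathcal Y=\sigma(\text{shape, marks, revealed letters, messages}),\tag{11}$$
where a letter is now revealed with probability $\epsilon'$.

The labels $W$ therefore carry exactly the information of a BP fixed point. Appendix A uses this to compute their complexity and obtain (8). ∎

## IV. Entropy and complexity

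Let $P$ be the law of $G$ under the planted law. By (2), $H(G,x)=\log m!+NS(\nu)+o(N)$, so
$$\mathrm{KL}(P\|Q)=H(x|G)-NS(\nu)+o(N).\tag{12}$$
This is $O(N)$. By (4) and Lemma 1, it follows that $\Sigma_*(\nu)$ is finite.

**Proposition 2.** *Under the planted law, $\limsup_N N^{-1}H(x|G)\le S(\nu)-\Sigma_*(\nu)$.*

We compare partial systems of different sizes. For real $n$ and $0<\epsilon<1$, the system $(n,\epsilon)$ has independent Poisson numbers of:

* nodes with star $s$, with mean $n\nu(s)$;
* edges with letter $a$, with mean $(1-\epsilon)\gamma n\bar\nu(a)$;
* *hidden* unmatched ports with letter $a$, with mean $\sqrt n\,\bar\nu(a)$ in each direction.

Given these counts the system is uniform. If there are too few ports, which is exponentially unlikely, it is empty. The remaining unmatched ports are *shown*. An observer sees the types, the edges, which ports are hidden, and the letters of the shown ports. Let $h(n,\epsilon)$ be the entropy of all the stars given this observation.

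The following lemma is proved in Appendix B.

**Lemma 2.** *(a) Suppose that a system with $O(n)$ nodes is uniform given its counts, and that its counts are within $o(n)$ of the above means in $L^1$. Then its conditional entropy is $h(n,\epsilon)+o(n)$.*

*(b) Fix $0<\epsilon_1<\dots<\epsilon_{L+1}<1$. Every sequence $n\to\infty$ has a subsequence with the following property. There are random channels $\pi_1\preceq\dots\preceq\pi_{L+1}$, with $\pi_i=\mathcal B_{\epsilon_i}\pi_i$ almost surely, such that in the system $(n,\epsilon_i)$:*

* *the conditional entropy of a uniform star tends to $v_i=\mathbb EH_v(\pi_i,\epsilon_i)$;*
* *that of the letter of a uniform edge tends to $e_i/(1-\epsilon_i)$, where $e_i=\mathbb EH_e(\pi_i,\epsilon_i)$.*

*Proof of Proposition 2.* Fix a small $\epsilon_0>0$ and an integer $L$. Put $\lambda=\epsilon_0/(L+1)$ and $1-\epsilon_i=(1-\lambda)^i$ for $1\le i\le L+1$, so that $\epsilon_i\le\epsilon_0$. Work along a subsequence as in Lemma 2(b).

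In the system $(n,\epsilon_i)$, reveal each star independently with probability $\lambda$. Delete these nodes and show the ports joined to them. What remains has the counts of $((1-\lambda)n,\epsilon_{i+1})$ up to $o(n)$. Subadditivity of entropy and Lemma 2(a) give
$$h(n,\epsilon_i)\le h((1-\lambda)n,\epsilon_{i+1})+\lambda nv_i+o(n).$$

Alternatively, reveal the letter of each edge independently with probability $\lambda$. The pairing of the revealed ports then carries no information, so the result is equivalent to $(n,\epsilon_{i+1})$. The joint entropy of the revealed letters is at least the sum of their entropies given all the others. In expectation, this sum is $\lambda/(1-\lambda)$ times the corresponding sum over unrevealed edges. Hence
$$h(n,\epsilon_i)\ge h(n,\epsilon_{i+1})+\lambda\gamma n\,e_{i+1}-o(n).$$

Combining the two bounds,
$$h(n,\epsilon_{i+1})-h((1-\lambda)n,\epsilon_{i+1})\le\lambda n\,(v_i-\gamma e_{i+1})+o(n).\tag{13}$$

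Proposition 1, applied to each realization of $(\pi_i,\pi_{i+1})$, gives $v_{i+1}-\gamma e_i\le S(\nu)-\Sigma_*(\nu)$. The differences between these quantities and those in (13) telescope. For $\bar h(n)=L^{-1}\sum_{i=1}^Lh(n,\epsilon_{i+1})$ we obtain
$$\bar h(n)-\bar h((1-\lambda)n)\le\lambda n\,\big(S(\nu)-\Sigma_*(\nu)+C/L+o(1)\big),$$
where $C$ depends only on the types and the alphabet. The bound does not depend on the subsequence, so it holds as $n\to\infty$. Summing it over the sizes $(1-\lambda)^jn$ gives
$$\limsup_n \bar h(n)/n\le S(\nu)-\Sigma_*(\nu)+C/L.$$

Finally, reveal a random fraction $\epsilon_{i+1}$ of the letters of the planted instance. By Lemma 2(a),
$$H(x|G)\le h(N,\epsilon_{i+1})+\epsilon_0m\log|A|+o(N).$$
Average over $i$, and let $L\to\infty$ and $\epsilon_0\to0$. ∎

*Proof of Theorem 1.* Lemma 1 gives $\underline I\ge-\Sigma_*$. By (12) and Proposition 2, $\mathrm{KL}(P\|Q)\le-N\Sigma_*+o(N)$. Since $P(Z_\delta\ge1)\to1$, inequality (4) gives $\overline I\le-\Sigma_*$.

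Suppose now that $\Sigma_*=0$. The upper bound on $Z_\delta$ follows from (2). For the lower bound, let $B=\{Z_{\delta/2}\ge e^{N(S(\nu)-\eta)}\}$. At most $m!\,e^{N(S(\nu)-\eta)}$ pairs $(G,x)$ have $G\notin B$ and $x$ within $\delta/2$ of $\nu$. This is a vanishing fraction of the planted pairs, so $P(B)\to1$. By (4), $Q(B)\ge e^{-o(N)}$. Thus w.h.p. a uniform instance is within $o(N)$ edges of $B$, and then $Z_\delta\ge e^{N(S(\nu)-\eta)}$. ∎

### A. Laws that are not Markov

The next lemma is proved in Appendix C.

**Lemma 3.** *Let $(G,x)$ be random pairs with $H(G)\ge\log m!-O(N)$. Suppose that their local laws converge in probability to $\mu$, and that $S_\infty>-\infty$. For every $r$ and $\delta>0$ there is a random rewiring $G'$ of $G$ that preserves the labels $x^{[r]}$ on all ports and satisfies:*

1. *w.h.p. the local law of $(G',x^{[r]})$ is within $\delta$ of the Markov law $\mu^{(r)}$;*
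2. *w.h.p. at most $(z_r+o(1))N$ edges are changed, where $z_r=\sqrt{\gamma(S_r-S_\infty)/2}$;*
3. *$H(G',x)\ge H(G,x)-o(N)$.*

It is essential that $z_r$ does not depend on $\delta$.

*Proof of Theorem 2.* The projections of $\mu^{(r)}$ to the alphabet $A$ converge to $\mu$. So Theorem 1 gives
$$\overline I(\mu)\le\liminf_r\big(-\Sigma_*(\mu^{(r)})\big).$$
It remains to show that $\limsup_r(-\Sigma_*(\mu^{(r)}))\le I$ when $I=\underline I(\mu)$ is finite. In that case $S_\infty\ge-I$, by Lemma 1 applied to the refinements of $x$.

Along some sequence of sizes, and for some $\delta_N\to0$, we have $Q(Z_{\delta_N}\ge1)\ge e^{-N(I+o(1))}$. Split this event according to the approximate values of $N^{-1}\log Z_{1/\ell}$, for a slowly growing number of integers $\ell$. After passing to a subsequence, we obtain sets $B_N$ with the same lower bound on their probability, on which
$$N^{-1}\log Z_{1/\ell}\to s_\ell\quad\text{uniformly, for every }\ell.$$
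The constants $s_\ell$ decrease to some $s\ge0$.

Choose $G$ uniformly in $B_N$. Choose $x$ uniformly among its configurations within $1/\ell_N$ of $\mu$, where $\ell_N\to\infty$ slowly. Then
$$H(G,x)\ge\log m!+N(s-I)-o(N).$$

Fix $\ell$, take $r$ so large that $z_r<1/(4\ell)$, and apply Lemma 3. W.h.p. $x$ is within $1/(2\ell)$ of $\mu$ on $G'$. Every configuration with that property is within $1/\ell$ of $\mu$ on $G$. So w.h.p. $x$ lies in a set that is determined by $G'$ and has size at most $e^{Ns_\ell+o(N)}$. It follows that $H(x|G')\le Ns_\ell+o(N)$. By part 3 of the lemma, the law $P'$ of $G'$ satisfies
$$\mathrm{KL}(P'\|Q)\le N(I+s_\ell-s)+o(N).$$

Take any whitening $Y$ of $\mu^{(r)}$ and any $\eta>0$, and use in Lemma 3 the $\delta$ supplied by Lemma 1. Part 1 and (4) give
$$\mathrm{KL}(P'\|Q)\ge-N(\Sigma(Y)+\eta)-o(N).$$
Therefore $-\Sigma_*(\mu^{(r)})\le I+s_\ell-s$ for all large $r$. Let $\ell\to\infty$. ∎

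*Proof of the Corollary.* Theorem 1 gives "$\ge$" in (6). Conversely, let $c$ exceed the right side. If $\mu$ has zero energy, every $\mu^{(r)}$ is a description. By Theorem 2, some neighbourhood of $\mu$ is realized with probability at most $e^{cN}$ for large $N$. By compactness, finitely many such neighbourhoods cover all local laws of small enough energy. This gives "$\le$".

If the common value is zero, concentration gives $\min E=o(N)$ w.h.p. If it is negative, the last assertion follows directly from (6). ∎

## V. Discussion and Conclusions

For Markov statistics, the first moment bound on finite local equilibrium problems loses nothing at exponential order. Whenever such statistics do not occur on a random instance, one local rule explains why. On any locally tree-like instance that carries them, the rule produces exponentially more labellings than (2) allows on average. The Kesten–Stigum obstruction of [14] is therefore of this kind.

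The results also give the count of [3] a precise status on bounded-degree ensembles. Take any Markov law of solutions of the LEC, such as the one attached to a homogeneous SP fixed point of regular $K$-SAT. Either its Bethe entropy is the true exponent of the number of approximate LEC solutions with that law, or a further whitening has negative complexity and w.h.p. there are none.

The scope has three limits. The alphabet of the whitening is not bounded in advance, so we do not claim that three values, or SP itself, are always enough. All statements allow a vanishing fraction of violated constraints. Finally, Theorem 2 uses whitenings of the Markov approximations of $\mu$. We have not proved that whitenings of $\mu$ itself suffice when $\mu$ is not Markov, and we leave this open.

## Appendix A: Computation of the complexity

We finish the proof of Proposition 1, starting from (11).

**The posterior is Markov.** For a side $j\in\{1,2\}$ of an edge $e$, let $\mathcal Y_j$ be generated by the shape, marks and revealed letters on that side, and by its messages directed towards $e$. A message directed away from $e$ is computed from finitely many inward messages and revealed letters. So $\mathcal Y$ is generated by $\mathcal Y_1$, $\mathcal Y_2$, the mark $U_e$, and $x_e$ if it is revealed.

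Each $\mathcal Y_j$ depends only on its own half-tree, and the half-trees are independent given $x_e$. They therefore remain independent given $x_e$ and $\mathcal Y$.

The field $\mathcal Y_j$ is the increasing limit of the fields generated by the shape, marks and revealed letters up to depth $t$, together with the messages at depth $t$. The channel from $x_e$ to this field is $\mathcal B_{\epsilon'}^t\pi$, which lies between $\pi^-$ and $\pi^+$. Writing $x_{\partial o}$ for the root star, we conclude that
$$H(x_{\partial o}|\mathcal Y)\ge H_v(\pi^+,\epsilon'),\qquad H(x_e|\mathcal Y)\le H_e(\pi^-,\epsilon).\tag{A1}$$

Conditional independence also gives, for every $k$,
$$H(x^{[k]}_{\partial o}|\mathcal Y)-\gamma H(x^{[k]}_e|\mathcal Y)=H(x_{\partial o}|\mathcal Y)-\gamma H(x_e|\mathcal Y).\tag{A2}$$
Indeed, refining the star adds one half-tree entropy for each port, conditional on $\mathcal Y$ and the letter of that port. Refining the edge adds one such term for each side. There are $\gamma$ ports of each direction per node, so the added terms cancel.

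**The whitening.** Fix $\eta>0$. By Step 3, $W$ is a finite-valued measurable function of the labelled and marked tree. So we can choose $k$ and $b_0$ such that the entropy of $W_{\partial o}$, given the root star of $(x,U^{b_0})^{[k]}$, is at most $\eta$.

For $r\ge k$ and $b\ge b_0$, put $Y=(W,U^b)^{[r]}$. Using (3) twice,
$$S(x^{[k]},Y)\le S\big((x,U^b)^{[k]},W\big)\le S\big((x,U^b)^{[k]}\big)+\eta\le S(\nu)+\gamma b\log2+\eta.$$
The middle inequality holds because adding $W$ raises the star entropy by at most $\eta$ and cannot lower the edge entropy.

On the other hand, the chain rule gives
$$S(x^{[k]},Y)=S(Y)+H(x^{[k]}_{\partial o}|Y_{\partial o})-\gamma H(x^{[k]}_e|Y_e).$$
As $r,b\to\infty$, both conditioning fields increase to $\mathcal Y$. By martingale convergence, (A1) and (A2), for large $r$ and $b$,
$$S(Y)-\gamma b\log2\le S(\nu)-H_v(\pi^+,\epsilon')+\gamma H_e(\pi^-,\epsilon)+2\eta.$$

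With $r$ and $b$ fixed, approximate $W$ in probability by a rule of bounded radius. The alphabet of $Y$ is fixed and finite, so $S(Y)$ changes by an arbitrarily small amount. The result is a whitening, and (8) follows. ∎

## Appendix B: The cavity equations

We prove Lemma 2.

**(a)** Giving the counts to the observer costs $O(\log n)$ in entropy. Two uniform systems whose counts differ by $o(n)$ can be reduced to the same uniform law. To do so, delete $o(n)$ nodes, cut $o(n)$ edges and show $o(n)$ ports, choosing them uniformly among those with prescribed stars or letters.

The list of affected nodes and ports, with their letters, has entropy $o(n)$. Given this list, the removed edges form a uniform pairing of ports with equal known letters, and carry no further information. So each reduction changes the conditional entropy by $o(n)$.

**(b)** Couple the levels by cutting edges independently and showing their ports. The hidden ports are the same at all levels. At level $i+1$ the observer may also be given the level $i$ observation, without changing the posterior.

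Let $M^i_y$ be the posterior at level $i$ of the letter $x_y$ of a hidden port $y$. Let $\hat\pi_i$ be the empirical law of these messages, in each direction. Pass to a subsequence along which the joint empirical law of $(M^1_y,\dots,M_y^{L+1})$ converges in distribution. Call the marginals of the limit $\pi_i$.

We use the following shift principle. The counts are independent Poisson variables whose means tend to infinity. Shifting them by bounded amounts therefore changes their law by $o(1)$ in total variation. Such a change affects posteriors and conditional entropies of finite-valued variables by $o(1)$ on average.

*Factorization.* Choose $k$ hidden ports uniformly, with prescribed directions, and show all but the first. By the shift principle, the result is within $o(1)$ of a system at the same level in which $k-1$ shown ports are singled out using only the observation. So showing them changes the conditional entropy of the first letter by $o(1)$. By Pinsker's inequality, the joint posterior of any fixed number of uniform hidden ports is asymptotically a product.

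*Order.* Let $\phi$ be continuous. By factorization for pairs, the averages over hidden ports $y$ of
$$(\delta_{x_y}-M^i_y)\,\phi(M^i_y)\qquad\text{and}\qquad(\delta_{x_y}-M^{i+1}_y)\,\phi(M^i_y)$$
tend to zero in $L^2$. Taking $\phi=1$ shows that $\pi_i$ has mean $\bar\nu$. Subtracting the two averages shows that the limiting empirical law of $(M^i,M^{i+1})$ is a martingale coupling. Hence $\pi_i\preceq\pi_{i+1}$ almost surely.

*Fixed point.* Choose a uniform hidden port $y$. Delete its node, and hide the ports that were joined to it. By the shift principle, the following description holds up to $o(1)$ in total variation:

* the remainder is a system $(n,\epsilon_i)$;
* the deleted star and the position of $y$ are drawn independently of it, as in the Markov tree;
* each other port of the star is independently shown with probability $\epsilon_i$, and is otherwise joined to a uniform hidden port with the same letter and the opposite direction.

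There are $(1+o(1))\sqrt n\,\bar\nu(a)$ hidden ports with letter $a$ in each direction. Bayes' rule and factorization then show that $M^i_y$ is given by (7), up to $o(1)$. Given the star and the remainder, its inputs are asymptotically independent outputs of $\mathcal R_{\epsilon_i}$ applied to the empirical channel of the remainder. Here we use the first average above, which identifies the empirical joint law of letters and messages.

By factorization with one more port, deleting the node changes the posterior at a typical hidden port by $o(1)$. So the remainder has asymptotically the same empirical channel $\hat\pi_i$. In the limit, the conditional law of $M_y^i$ given $\pi_i$ is therefore $\mathcal B_{\epsilon_i}\pi_i$. It is also $\pi_i$, because $y$ is uniform. Thus $\pi_i=\mathcal B_{\epsilon_i}\pi_i$ almost surely.

Deleting a uniform node, or cutting a uniform edge and hiding its two ports, gives the two entropy limits in the same way. ∎

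## Appendix C: Rewiring to a Markov law

We prove Lemma 3. By (4), the instances are w.h.p. locally tree-like.

**Construction.** Fix large integers $D$ and $T$. Give the edges independent uniform times in $\{1,\dots,T\}$, and append the time to the label $x^{[r]}$ on both ports. These port labels never change.

Process the times in increasing order. At stage $t$, the *past* of a port of time $t$ is the labelled tree of depth $D$ on its own side, explored through the current edges of time less than $t$. It does not depend on how the ports of time $t$ are paired.

For each label $a$, let $n_a(w,w')$ count the edges of time $t$ and label $a$ whose ports have pasts $w$ and $w'$. Let $m_a$ be the total, and let $I_a$ be the mutual information of the law $n_a/m_a$. Choose an integer matrix $n'_a$ with the same row and column sums, within $O(1)$ of the matrix with independent rows and columns.

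In each cell, cut $(n_a-n_a')_+$ uniformly chosen edges. Rejoin the freed ports uniformly among the pairings that produce $n'_a$. Put $J_t=\sum_am_aI_a$.

**Entropy.** Condition on the port labels, the edges of other times and the matrices $n_a$. The matrices cost $O(\log N)$ in entropy. The step commutes with permutations of ports that have the same label and past. It therefore maps the uniform law on pairings with counts $n$ to the uniform law on pairings with counts $n'$.

By Stirling's formula, the second set is larger by a factor $e^{J_t+O(\log N)}$. Relative entropy cannot increase under a random map, so the stage raises the entropy by at least $\mathbb EJ_t-O(\log N)$.

Adding the times contributed exactly $m\log T$, and forgetting them costs at most that much. On both $G$ and $G'$, the labels $x^{[r]}$ are determined by $x$. Hence
$$H(G',x)\ge H(G,x)+\sum_t\mathbb EJ_t-o(N),\tag{C1}$$
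which proves part 3.

**Local law.** Consider a labelled tree $\Gamma$ with at most $D$ nodes, whose internal edges have distinct times. Let $Np(\Gamma)$ be its number of copies in $G'$. Removing its latest edge, with time $t$ and label $a$, leaves two trees $\Gamma_1$ and $\Gamma_2$.

The presence of $\Gamma_j$ at a port is determined by the past of that port. Stage $t$ made the two pasts independent, and later stages do not touch these edges. With $\nu=\mu^{(r)}$, this gives
$$p(\Gamma)=\frac{p(\Gamma_1)\,p(\Gamma_2)}{\gamma\bar\nu(a)/T}+o(1).$$
Labels with $\bar\nu(a)=0$ occur $o(N)$ times and can be ignored.

By induction, $p(\Gamma)$ tends to its value under the Markov law with independent times. Under that law, a ball with at most $D$ nodes has a repeated time with probability at most $D^2/T$. Choosing first $D$ and then $T$ large proves part 1.

**Number of changes.** By the Pinsker and Cauchy–Schwarz inequalities, the number of cut edges is at most
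$$\sqrt{\tfrac m2\textstyle\sum_tJ_t}+O(1).\tag{C2}$$

Each stage samples uniformly within finitely many classes, and the classes are determined by bounded neighbourhoods. Explore the output from one or two uniform nodes. In the limit, edges are cut independently, with probabilities depending on their cells. Each freed port receives an independent partner, whose law depends on the class of the port. Classes of size $o(N)$ affect only $o(N)$ edges.

It follows that the statistics of the output at any fixed radius converge in probability. Their limits are determined by the statistics of the input at a larger fixed radius. By induction on $t$, each $J_t/N$ converges to a constant $j_t$ that depends only on $\mu^{(R)}$, for some $R=R(r,D,T)\ge r$.

We may therefore compute the $j_t$ by running the same procedure on the planted law of $\mu^{(R)}$. That input has entropy $\log m!+NS_R+o(N)$. The output has the same profile of $x^{[r]}$ as the input, so by (2) its entropy is at most $\log m!+NS_r+o(N)$. Now (C1) gives
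$$\sum_tj_t\le S_r-S_R\le S_r-S_\infty.$$
Together with (C2), this proves part 2. ∎

## References

[1] M. Mézard, G. Parisi, R. Zecchina, Science **297**, 812 (2002).

[2] G. Parisi, *On local equilibrium equations for clustering states*, arXiv:cs/0212047.

[3] A. Braunstein, R. Zecchina, *Survey Propagation as local equilibrium equations*, J. Stat. Mech. P06007 (2004).

[4] E. Maneva, E. Mossel, M. J. Wainwright, *A new look at survey propagation and its generalizations*, J. ACM **54** (2007).

[5] A. Coja-Oghlan, K. Panagiotou, *The asymptotic k-SAT threshold*, Adv. Math. **288** (2016).

[6] J. Ding, A. Sly, N. Sun, *Proof of the satisfiability conjecture for large k*, Ann. Math. **196** (2022).

[7] D. Achlioptas, F. Vorobyev, *The random k-SAT threshold*, arXiv:2612.21251.

[8] S. Franz, M. Leone, J. Stat. Phys. **111** (2003); D. Panchenko, M. Talagrand, Probab. Theory Relat. Fields **130** (2004).

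[9] D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545; OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026).

[10] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Adv. Math. **333** (2018).

[11] L. Bowen, *The ergodic theory of free group actions: entropy and the f-invariant*, Groups Geom. Dyn. **4** (2010); C. Bordenave, P. Caputo, Probab. Theory Relat. Fields **163** (2015).

[12] Á. Backhausz, B. Szegedy, *On large girth regular graphs and random processes on trees*, arXiv:1406.4420.

[13] Á. Backhausz, C. Bordenave, B. Szegedy, *Typicality and entropy of processes on infinite trees*, arXiv:2102.02653.

[14] C. Shriver, *Typical sofic entropy and local limits for free group shift systems*, arXiv:2308.08041.

[15] M. Aizenman, R. Sims, S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

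[16] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19** (2008).

[17] D. Aldous, A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. **15** (2005).

[18] I. Tal, A. Vardy, *How to construct polar codes*, IEEE Trans. Inf. Theory **59** (2013).

[19] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inf. Theory **32** (1986).

[20] B. Maurey, *Construction de suites symétriques*, C. R. Acad. Sci. Paris **288** (1979).

[21] D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist. **24** (1953).
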